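# How Many Parameters Can a Few Refits Handle? Sharp Limits for the Implicit Delta Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit delta method (IDM) of Kallus and McInerney builds a confidence interval for a black-box evaluation of a model from two fits, one plain and one regularized by the evaluation. Its guarantees hold the number of parameters $d$ fixed, and its coverage can fall to zero once $d\gg\sqrt n$. We determine how far any method of this kind can go. With $p$ plain and $q$ regularized fits, an error of order $(d/n)^{p+2q}$ is unavoidable. This holds even if the evaluation is a polynomial with bounded derivatives and the fits are exact, adaptive and randomized, with arbitrary objectives and regularization weights. The only condition on the model is a quadratic bound on its Kullback–Leibler divergence. We match the bound in exponential families. There, for $q\ge1$, calibrated intervals as short as the delta method's exist when $d\ll n^{1-1/(2p+4q)}$ and do not exist when $d\gg n^{1-1/(2p+4q)}$. A regularized fit is thus worth exactly two plain ones, and the limit for IDM's budget is $n^{5/6}$.

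## 1 Introduction

This paper asks how many times a large model must be fitted and evaluated to obtain a reliable error bar. Suppose a demand model feeds a warehouse simulator, and we want an interval for the stock-out rate. Or suppose a travel-time model feeds a routing engine, and we want an interval for the mean delay. In both cases the model has many parameters, the evaluation has no usable formula, and we can afford only a few runs of the pipeline.

Kallus and McInerney [1] showed that two runs suffice when the dimension is fixed. Adding the evaluation to the training objective shifts the result by an amount that estimates its variance. In high dimension, however, the interval can be centered in the wrong place: the plug-in estimate can have bias of order $d/n$, against a standard error of order $n^{-1/2}$. For a known smooth evaluation this bias can be reduced to arbitrarily high order [2, 3]. The question is what that costs when the evaluation is available only through fits.

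Counting outputs does not answer it. A regularized fit solves an optimization problem involving the evaluation at every parameter value, and it returns $d$ real numbers, which can steer the next fit. We prove that such a fit nonetheless buys at most two powers of $d/n$, while a plain fit buys at most one. We then give a procedure that attains these exponents and estimates the standard error with no further fit.

## 2 Problem Set Up and the Implicit Delta Method

Let $\Theta$ be the closed unit ball of $\mathbb R^d$. We observe iid $Z_1,\dots,Z_n$ with density $f(\cdot;\theta_0)$, where the model $f$ is known and $\|\theta_0\|\le1/2$. The target is $\psi_0=\psi(\theta_0)$ for an unknown evaluation $\psi$.

For a tensor $T$, let $\|T\|_{\rm op}$ be the supremum of $T[u_1,\dots,u_j]$ over unit vectors. Let $\Psi_s$ be the set of $s$ times continuously differentiable evaluations that satisfy, throughout $\Theta$,
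$$
\|\nabla^j\psi\|_{\rm op}\le1\quad(1\le j\le s),\qquad \|\nabla\psi\|\ge1/4 .
$$
The last condition excludes the known failure of the delta method at a vanishing gradient. When the Fisher information $I(\theta)$ is invertible, the delta-method variance is $V_0=\nabla\psi(\theta_0)^\top I(\theta_0)^{-1}\nabla\psi(\theta_0)$.

A *fit* is specified by a weight $\lambda\in\mathbb R$ and an upper semicontinuous objective $\mathcal L:\Theta\to[-\infty,\infty)$ that is somewhere finite. It returns
$$
\hat\theta\in\arg\max_{\theta\in\Theta}\ \mathcal L(\theta)+\lambda\psi(\theta)\qquad\text{and}\qquad\psi(\hat\theta),\tag{1}
$$
where $\hat\theta$ is the lexicographically smallest maximizer. The fit is *plain* if $\lambda=0$ and *regularized* otherwise. We let a regularized fit also return $\nabla\psi(\hat\theta)$, which at a smooth interior optimum is just $-\nabla\mathcal L(\hat\theta)/\lambda$.

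A *procedure* sees the data and a random seed, and learns about $\psi$ only through fits. It may choose each fit using all earlier responses, and all other computation is free. It has *budget* $k$ if, whatever the responses,
$$
\#\{\text{plain fits}\}+2\,\#\{\text{regularized fits}\}\le k .
$$
We assume the fits and output are Borel functions of the data, the seed and, for polynomial $\psi$, its coefficients. Since $\mathcal L$ is arbitrary, this covers resampled, reweighted and synthetic data, extra penalties and constraints, and direct queries of $\psi$ or $\nabla\psi$ at chosen points.

IDM takes $\mathcal L$ to be the log likelihood. Writing $\hat\psi_n(\lambda)$ for the evaluation returned by (1), it reports the 95% interval
$$
\hat\psi_n(0)\pm1.96\sqrt{\big(\hat\psi_n(\lambda)-\hat\psi_n(0)\big)/\lambda}.
$$
Its budget is $3$.

IDM inherits the familiar $\sqrt n$ barrier of plug-in estimates [4, 5]. Take $Z\sim\mathcal N(\theta_0,I_d)$, $\theta_0=0$, $\psi(\theta)=\theta_1/2+\|\theta\|^2/8$ and $\sqrt n\ll d\ll n$. Then $\hat\psi_n(0)-\psi_0=d/(8n)+O_p(n^{-1/2})$. Since $\psi$ is 1-Lipschitz, regularizing moves the fit by at most $2\lambda/n$, so the variance estimate is at most $2/n$. Coverage therefore tends to zero for every choice of $\lambda>0$.

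## 3 The Limits of Refitting

Our main result needs one condition on the model.

**Assumption A.** For some $\kappa\ge1$, $\mathrm{KL}\big(f(\cdot;\theta)\,\|\,f(\cdot;0)\big)\le\kappa\|\theta\|^2$ on $\Theta$.

This holds for logistic regression when $\|\mathbb E XX^\top\|_{\rm op}$ is bounded. It also holds for regression with standard Gaussian noise and any predictor that is Lipschitz in $\theta$ in mean square.

**Theorem 1.** *Suppose Assumption A holds and fix $\gamma\in(0,1)$. There is $c=c(\gamma,\kappa)>0$ such that, for all $d\le n$, all $k\ge1$ and every procedure with budget $k$ and output $\hat\psi$, there exist $\theta_0$ and a polynomial $\psi\in\Psi_\infty$ of degree at most $2k$ with*
$$
\mathbb P\left(|\hat\psi-\psi_0|\le\Big(\frac{c\,d}{k^9\,n}\Big)^{k}\right)\le\gamma .
$$

For fixed $k$, the error is thus at least of order $(d/n)^k$ with probability as close to one as we like. Proofs are in Appendix A.

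The hard evaluation contains a term $G(\|\theta-\theta_0\|^2/\delta^2)$, where $\delta^2\asymp d/n$ and $G$ is a random polynomial of degree $k$. Finding $\psi_0$ requires finding $G(0)$. The gradient of this term would give away $\theta_0$, so we mask it with a Gaussian random polynomial. Then even complete knowledge of $\psi$ does not let a fit come within a small multiple of $\delta$ of $\theta_0$. The procedure must extrapolate $G$ to zero from a distance. The central step shows that, up to a bounded factor in volume, an arbitrary regularized fit imposes only two linear constraints on the $k+1$ coefficients of $G$.

**Remark 1 (Higher Derivatives).** Theorem 1 remains true if a fit may report all derivative tensors of $\psi$ at $\hat\theta$ up to order $m-1$ at a cost of $m\ge2$. The proof covers this case. So the entire $d\times d$ Hessian adds at most one power of $d/n$ to what the gradient gives.

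**Remark 2 (Proportional Dimension).** The theorem allows $k$ to grow. If $d/n$ is bounded away from zero, error $O_p(n^{-1/2})$ requires $\Omega(\log n/\log\log n)$ fits.

### 3.1 Attaining the Bound

We match Theorem 1 in exponential families parametrized by their mean.

**Assumption B.** $Z\in\mathbb R^d$ and $\log f(z;\theta)=\phi(\theta)+\nabla\phi(\theta)^\top(z-\theta)$ for a smooth $\phi$, with $\mathbb E_\theta Z=\theta$ and $I(\theta)=\nabla^2\phi(\theta)=\mathrm{Cov}_\theta(Z)^{-1}$. For all $\theta\in\Theta$, the eigenvalues of $I(\theta)$ lie in $[1/\kappa,\kappa]$, and $\mathbb E_\theta|u^\top(Z-\theta)|^{4k}\le\kappa$ for all unit $u$.

Examples are $\mathcal N(\theta,I_d)$ and independent coordinates in $\{-2,2\}$. Assumption B implies Assumption A, because the divergence equals $\phi(\theta)-\phi(0)-\nabla\phi(0)^\top\theta$.

The expected evaluation of a model fitted to $m$ observations is approximately a polynomial in $1/m$ with constant term $\psi_0$. A plain fit estimates one value of this polynomial. A regularized fit, combined with held-out data, estimates both a value and a slope.

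> **Algorithm 1: Extrapolated IDM.** *Input:* integers $p,q\ge0$ with $k=p+2q\ge1$, and a scale $M\ge2$.
>
> 1. Set $n_1=\lfloor n/2\rfloor$ and $n_b=\lfloor n/(bM)\rfloor$ for $2\le b\le p+q$. Let $t_b=1/n_b$.
> 2. Let $\mathcal L_b$ and $\bar Z_b$ be the log likelihood and the mean of the first $n_b$ observations. Let $\bar Z_b^c$ be the mean of the others.
> 3. Fit $\mathcal L_b$ with $\lambda=1$ for $b\le q$ and with $\lambda=0$ for $b>q$. Record $\hat\theta_b$ and $Y_b=\psi(\hat\theta_b)$.
> 4. For $b\le q$, set $g_b=-\nabla\mathcal L_b(\hat\theta_b)$ and $S_b=g_b^\top(\bar Z_b-\bar Z_b^c)$.
> 5. Find the polynomial $\hat F$ of degree less than $k$ with $\hat F(t_b)=Y_b$ for all $b$ and $2t_b\hat F'(t_b)=S_b$ for $b\le q$.
> 6. Return $\hat\psi=\hat F(0)$. If $q\ge1$, also return $\hat V=\frac1{n(n-n_1)}\sum_{i>n_1}\big(g_1^\top(Z_i-\bar Z_1^c)\big)^2$.

**Theorem 2.** *Fix $p$, $q$ and $\kappa$. Consider any sequence of problems satisfying Assumption B with $\psi\in\Psi_{2k}$ and $d=o(n)$.*

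*(a) With $M=2$, $\ \hat\psi-\psi_0=O_p\big(n^{-1/2}+(d/n)^k\big)$.*

*(b) If $q\ge1$, $d=o(n^{1-1/(2k)})$ and $M=(n^{1-1/(2k)}/d)^{1/2}$, then*
$$
n\hat V/V_0\to_p1,\qquad \hat V^{-1/2}(\hat\psi-\psi_0)\rightsquigarrow\mathcal N(0,1).
$$

Because the sequence is arbitrary, these conclusions are uniform in $\theta_0$ and $\psi$. The term $n^{-1/2}$ is necessary by the usual two-point argument for $\psi(\theta)=\theta_1/2$. Together with Theorem 1, the minimax rate in probability with $p$ plain and $q$ regularized fits is therefore
$$
n^{-1/2}+(d/n)^{p+2q}.
$$

### 3.2 The Dimension Threshold

For confidence intervals, the two theorems combine as follows.

**Theorem 3.** *Fix $p\ge0$ and $q\ge1$, let $k=p+2q$, and suppose Assumption B holds with $d\le n$.*

*(a) If $d/n^{1-1/(2k)}\to0$, the Wald intervals from Algorithm 1 have asymptotically nominal coverage, uniformly over $\theta_0$ and $\psi\in\Psi_{2k}$. Their length is asymptotic to that of the delta-method interval with known $V_0$.*

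*(b) If $d/n^{1-1/(2k)}\to\infty$, then for any intervals $\mathcal C_n$ computed with budget $k$ and any $L<\infty$,*
$$
\inf_{\theta_0,\ \psi\in\Psi_\infty}\mathbb P\big(\psi_0\in\mathcal C_n\ \text{and}\ \operatorname{length}(\mathcal C_n)\le L/\sqrt n\big)\to0 .
$$

The first few budgets give these limits.

| Fits | Budget | Largest order of $d$ with root-$n$ error |
|---|---|---|
| one plain | 1 | $n^{1/2}$ |
| two plain, or one regularized | 2 | $n^{3/4}$ |
| one plain and one regularized, as in IDM | 3 | $n^{5/6}$ |
| two regularized | 4 | $n^{7/8}$ |

### 3.3 Implementation

Like IDM, Algorithm 1 uses a constant $\lambda$ and inverts no $d\times d$ matrix. With a single regularized fit on half the data, it returns $Y_1-S_1/2$. This is the usual one-step correction taken at half strength. With IDM's budget, and $D=n_1/n_2-1$, it returns
$$
\hat\psi=Y_1-\frac{S_1}2+\frac{Y_2-Y_1-DS_1/2}{D^2}.
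$$

## 4 Alternatives for Bias Reduction and Related Work

**Smooth Functional Estimation.** The closest results are those of Koltchinskii and Zhilova [2] and Koltchinskii and Li [3]. For functionals of smoothness $s$ they obtain the minimax rate $n^{-1/2}+(d/n)^{s/2}$, using iterated bootstrap and Taylor corrections respectively. Their lower bounds let the estimator know the functional, and so do not address the number of queries to it. To our knowledge, Theorem 1 is the first lower bound for this problem in terms of that number. It shows that a procedure with budget $k$ gains nothing in rate from smoothness beyond order $2k$.

**The Jackknife and Extrapolation.** Cancelling bias by combining different sample sizes is the generalized jackknife [6], analyzed for smooth functionals in [7, 8]. The case $q=0$ of Theorem 2(a) is essentially that known result. Algorithm 1 adds the slopes supplied by regularization, which double the order obtained per fit. For general $Z$-estimators under weaker smoothness, Lin et al. [5] show that the leave-one-out jackknife, with $n+1$ fits, gives valid intervals up to roughly $d=n^{2/3}$.

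**Inference from Few Runs.** The cheap bootstrap [9] gives intervals from very few runs, and He and Lam [10] study which such intervals are statistically optimal. These works concern the regime where plug-in bias is negligible. McInerney and Kallus [11] develop IDM for Bayesian deep learning, where the goal is again a variance.

**Oracle Lower Bounds.** Our proof borrows several classical ideas. Perturbations that vanish at the queried points are standard in information-based complexity [12]. The mask is a spiked tensor model [13], which we analyze by a Fano-type inequality. The slicing lemma adapts Minty's parametrization of monotone relations [14].

## 5 Discussion, Limitations, and Conclusions

With its budget unchanged, IDM can be extended from $d\ll n^{1/2}$ to $d\ll n^{5/6}$ in exponential families, at no asymptotic cost in interval length. No choice of objectives or weights improves that exponent.

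The lower bound is a worst case over evaluations, so known structure in $\psi$ may allow more. It concerns objectives in which $\psi$ enters linearly, as it does in IDM. The matching upper bound uses the mean parametrization and access to the fitted parameters. Other models, or fits that reveal only $\psi(\hat\theta)$, may need more runs. Exactly at $d\asymp n^{1-1/(2k)}$ we obtain the root-$n$ rate but make no claim about calibration. We have not studied finite-sample performance.

---

# Supplementary Materials

## A Omitted Proofs

### A.1 A Slicing Lemma

For $a=(a_0,\dots,a_k)\in\mathbb R^{k+1}$ let $G_a(t)=\sum_ja_jt^j$. Let $\mathbb B$ be the unit ball of $\mathbb R^{k+1}$. For an affine subspace $A$, let $\mathrm{vol}_A$ be Lebesgue measure on $A$, of dimension $\dim A$.

**Lemma 1.** *There is an absolute constant $C_0\ge2$ such that the following holds with $K=C_0k^4$. Let $\dim A\ge2$ and let $E\subseteq A\cap\mathbb B$ be Borel with $\mathrm{vol}_A(E)>0$.*

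*(a) Every affine function on $A$ has a level set $A'$ with $\mathrm{vol}_A(E)\le2\,\mathrm{vol}_{A'}(E\cap A')$.*

*(b) Let $\lambda\ne0$ and let $r:E\to\mathbb R$ be Borel with*
$$
\lambda\big[G_{a-a'}(r(a))-G_{a-a'}(r(a'))\big]\ge0\qquad\text{for all }a,a'\in E.\tag{2}
$$
*Then there are $t,s\in\mathbb R$ such that $\mathrm{vol}_A(E)\le K\,\mathrm{vol}_{A'}(E')$, where*
$$
A'=\{a\in A:G_a'(t)=s\},\qquad E'=\{a\in E\cap A':r(a)=t\}.
$$

*Proof.* (a) If the function is constant, take $A'=A$. Otherwise its level sets are parallel hyperplanes of $A$, across which $E$ has width at most 2. Apply Fubini's theorem.

(b) Let $m$ be the supremum of $\mathrm{vol}_{A'}(E')$ over all $(t,s)$ with $A'$ nonempty. It is enough to show $\mathrm{vol}_A(E)=O(k^4)\,m$, since some pair attains at least $m/2$.

Let $N=\dim A$. Use orthonormal coordinates $y\in\mathbb R^N$ on $A$, centered at its point nearest the origin, so that $\|y\|\le1$ on $E$. Write
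$$
G_a'(t)=P_0(t)+\sum_{j=1}^Ny_jP_j(t).
$$
These polynomials have degree less than $k$. As $N\ge2$, at least one of $P_1,\dots,P_N$ is nonzero.

Call $t$ a break point if it is a root of a nonzero polynomial among $P_j$, $P_i\pm P_j$ and $P_i'P_j-P_iP_j'$, for $1\le i,j\le N$. There are $O(k^3)$ break points. For each of them, part (a) applied to $a\mapsto G_a'(t)$ gives $\mathrm{vol}_A(E\cap\{r=t\})\le2m$.

Let $J$ be one of the open intervals left by removing the break points, and let $E_J=E\cap\{r\in J\}$. There is an index $i$ with $|P_i|=\max_{j\ge1}|P_j|>0$ throughout $J$. Each coordinate of $\nu=(P_1,\dots,P_N)/P_i$ is monotone on $J$, with values in $[-1,1]$. Define
$$
\sigma(t)=\arctan t+\sum_j\pm\nu_j(t),
$$
with signs that make every term nondecreasing. Then $\sigma$ is strictly increasing and $\|\nu(t)-\nu(t')\|\le|\sigma(t)-\sigma(t')|$.

Let $e$ be the sign of $\lambda P_i$ on $J$. For $a\in E_J$ with coordinates $y$, set
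$$
r=r(a),\qquad u=\nu(r)^\top y,\qquad h=eu+2\sigma(r).
$$
Take a second point $a'\in E_J$, with corresponding $y',r',u',h'$, and suppose $r>r'$. By (2) and the mean value theorem, $e\,\nu(z)^\top(y-y')\ge0$ for some $z\in(r',r)$. Hence
$$
\begin{aligned}
e(u-u')&=e(\nu(r)-\nu(z))^\top y+e\,\nu(z)^\top(y-y')+e(\nu(z)-\nu(r'))^\top y'\\
&\ge-(\sigma(r)-\sigma(r')),
\end{aligned}
$$
so $h-h'\ge\sigma(r)-\sigma(r')$. It follows that every pair of points in $E_J$ satisfies
$$
|\sigma(r)-\sigma(r')|\le|h-h'|,\qquad|u-u'|\le3|h-h'|.\tag{3}
$$

Let the subscript $-i$ delete coordinate $i$. We have $y_i=u-\nu_{-i}(r)^\top y_{-i}$. So if $y_{-i}=y'_{-i}$, then (3) gives $|y_i-y_i'|\le4|h-h'|$. The Borel map $\Lambda(y)=(h,y_{-i})$ is therefore injective on $E_J$, and its image is Borel by the Lusin–Souslin theorem. For fixed $y_{-i}$ its inverse is 4-Lipschitz, so Fubini's theorem gives
$$
\mathrm{vol}_A(E_J)\le4\,\mathrm{Leb}_N(\Lambda(E_J)).
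$$

By (3), $h$ determines $r$ and $u$, and hence also $G_a'(r)=P_0(r)+P_i(r)u$. Each section of $\Lambda(E_J)$ at fixed $h$ thus lies in the coordinate projection of a single set $E'$. The corresponding $A'$ is a hyperplane of $A$, because $P_i(r)\ne0$. Projection does not increase volume, so the section has measure at most $m$.

Finally, $|h|\le\sqrt N+\pi+2N\le5N$, which gives $\mathrm{vol}_A(E_J)\le40Nm$. Sum over the $O(k^3)$ intervals and break points, using $N\le k+1$. ∎

### A.2 Proof of Theorem 1

We draw the problem at random. Let $\delta^2=d/(4\kappa n)$, so $\delta\le1/2$. Independently draw:

- $x_0$ uniformly from the unit ball of $\mathbb R^d$;
- $a$ uniformly from $\mathbb B$;
- for $0\le j\le k$, an order-$j$ tensor $W_j$ over $\mathbb R^{d+2}$ with iid standard normal entries.

Set $\theta_0=\delta x_0$ and $R(\theta)=\|\theta-\theta_0\|^2/\delta^2$. Define
$$
w=\tfrac1{\sqrt3}\big(1,\,x_0,\,\|x_0\|^2\big),\qquad v(\theta)=\sqrt3\big(\|\theta\|^2,\,-2\delta\theta,\,\delta^2\big).
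$$
Then $\|w\|\le1$ and $w^\top v(\theta)=\delta^2R(\theta)$. With $\epsilon=\gamma/\big(48k^{5/2}(2k)^{2k}\big)$, let
$$
T_j=a_jw^{\otimes j}+d^{-1/2}W_j,\qquad
\psi(\theta)=\frac{\theta_1}2+\epsilon\sum_{j=0}^k\delta^{2(k-j)}\big\langle T_j,v(\theta)^{\otimes j}\big\rangle .
$$
This polynomial has degree at most $2k$ and is determined by $T=(T_0,\dots,T_k)$. It can also be written as
$$
\psi(\theta)=\psi^W(\theta)+\epsilon\delta^{2k}G_a(R(\theta)),\tag{4}
$$
where $\psi^W$ depends only on $W=(W_0,\dots,W_k)$.

**Step 1: $\psi\in\Psi_\infty$ with probability at least $1-\gamma/4$.** For unit vectors, telescoping gives
$$
\|u_1\otimes\dots\otimes u_j-u_1'\otimes\dots\otimes u_j'\|^2\le j\sum_i\|u_i-u_i'\|^2
$$
in Euclidean norm. Compare $W_j[u_1,\dots,u_j]$ with $\sqrt j\sum_i\Gamma_i^\top u_i$, for independent standard normal vectors $\Gamma_i$. The Sudakov–Fernique inequality yields $\mathbb E\|W_j\|_{\rm op}\le j^{3/2}\sqrt{d+2}$. Hence $\mathbb E\|T_j\|_{\rm op}\le3k^{3/2}$ for $1\le j\le k$. By Markov's inequality, with probability at least $1-\gamma/4$,
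$$
\sum_{j\ge1}\|T_j\|_{\rm op}\le12k^{5/2}/\gamma .
$$

On $\Theta$, the quadratic map $v$ and its derivatives have norm at most 4. By the product rule, the $l$th derivative of $\langle T_j,v^{\otimes j}\rangle$ has norm at most $j^l4^j\|T_j\|_{\rm op}$, and it vanishes for $l>2j$. Its norm is therefore at most $(2k)^{2k}\|T_j\|_{\rm op}$ for every $l\ge1$. On the event above, every derivative of $\psi-\theta_1/2$ has norm at most $1/4$, so $\psi\in\Psi_\infty$.

**Step 2: no fit lands near $\theta_0$.** Let $\rho=k^{-2}e^{-16/\gamma}$, and let $\mathcal E$ be the event that some fit has $R(\hat\theta)<\rho$. Let $\mathbb P$ be the joint law of $x_0$, $a$, the seed, the data and $T$. Define $\mathbb Q$ in the same way, except that the data come from $f(\cdot;0)$ and $T_j=d^{-1/2}W_j$. Conditioning on $(x_0,a)$ gives
$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le n\kappa\delta^2+\frac d2\,\mathbb E\sum_ja_j^2\|w\|^{2j}\le\frac{3d}4 .
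$$

The fits are functions of the seed, the data and $T$, so under $\mathbb Q$ they are independent of $x_0$. The inequality $R(\hat\theta)<\rho$ places $x_0$ within distance $\sqrt\rho$ of $\hat\theta/\delta$. Hence $\mathbb Q(\mathcal E)\le k\rho^{d/2}\le e^{-8d/\gamma}$. Data processing gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(\mathcal E)\log(1/\mathbb Q(\mathcal E))-\log2$, and so
$$
\mathbb P(\mathcal E)\le\frac{3d/4+\log2}{8d/\gamma}\le\frac\gamma4 .
$$

**Step 3: distant fits leave $a_0$ uncertain.** Under $\mathbb P$, condition on $x_0$, $W$, the data and the seed. Then $a$ is still uniform on $\mathbb B$, and the run is a function of $a$ alone. For $\eta>0$ let
$$
E_0=\big\{a\in\mathbb B:\ \mathcal E\text{ fails and }|\hat\psi-\psi_0|\le\eta\epsilon\delta^{2k}\big\}.
$$
We bound the volume of $E_0$, which we may assume is positive.

Starting from $(A,E)=(\mathbb R^{k+1},E_0)$, we follow the run and repeatedly replace $(A,E)$ by a slice from Lemma 1. We maintain that all $a\in E$ have produced the same responses so far. They therefore share the next request $(\mathcal L,\lambda)$.

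*Plain fit.* Here $\hat\theta$ does not depend on $a$. Put $t=R(\hat\theta)$ and apply Lemma 1(a) to $a\mapsto G_a(t)$. By (4), $\psi(\hat\theta)$ is constant on the resulting slice.

*Regularized fit.* Let $\hat\theta(a)$ be the fit and put $r(a)=R(\hat\theta(a))$. The objective for $a$ is at least as large at $\hat\theta(a)$ as at $\hat\theta(a')$, and the reverse holds for $a'$. Adding these two inequalities cancels $\mathcal L$ and $\psi^W$ and gives (2). Apply Lemma 1(b) to fix $r(a)=t$ and $G_a'(t)$. Then apply Lemma 1(a) to fix $G_a(t)$.

We check that the response is constant on the resulting slice. The set $\{\theta\in\Theta:R(\theta)=t\}$ contains the lexicographically smallest global maximizer, and $\psi-\psi^W$ is constant on that set. So $\hat\theta(a)$ is the lexicographically smallest maximizer of $\mathcal L+\lambda\psi^W$ on that set, which does not depend on $a$. By (4), $\psi(\hat\theta)$ and $\nabla\psi(\hat\theta)$ are then determined by $G_a(t)$ and $G_a'(t)$.

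For Remark 1, each further derivative is handled by one more use of Lemma 1(a), applied to $a\mapsto G_a^{(l)}(t)$.

Each unit of budget uses one slice. Each slice lowers $\dim A$ by at most one and loses a factor of at most $K$ in volume. In particular, $\dim A\ge2$ whenever the lemma is applied. When the run ends,
$$
\mathrm{vol}(E_0)\le K^k\,\mathrm{vol}_A(E).
$$
All $a\in E$ now give the same output. Since $\psi_0=\psi^W(\theta_0)+\epsilon\delta^{2k}a_0$, their coordinates $a_0$ lie in an interval of length $2\eta$.

Let $t_b$ be the common value of $R$ at fit $b$, and let $m_b$ be the cost of that fit. We have $t_b\ge\rho$ because $E$ is a nonempty subset of $E_0$. As $\sum_bm_b\le k$, there is $a^*\in\mathbb R^{k+1}$ with
$$
G_{a^*}(t)=\prod_b(1-t/t_b)^{m_b}.
$$
This polynomial vanishes to order at least $m_b$ at each $t_b$, so $a^*$ is parallel to $A$. Also $a_0^*=1$ and $\|a^*\|\le(1+1/\rho)^k\le(2/\rho)^k$.

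Every line in direction $a^*$ therefore meets $E$ in length at most $2\eta(2/\rho)^k$. The orthogonal projection of $E$ along $a^*$ lies in a unit ball of dimension at most $k$, whose volume is at most $2^k$. Thus $\mathrm{vol}_A(E)\le2^{k+1}\eta(2/\rho)^k$. Since $\mathbb B$ contains a cube of side $2/\sqrt{k+1}$,
$$
\frac{\mathrm{vol}(E_0)}{\mathrm{vol}(\mathbb B)}\le\eta\,(k+1)^{(k+1)/2}\,(2K/\rho)^k .
$$
Choose $\eta$ to make the right side equal to $\gamma/4$.

**Step 4: conclusion.** Steps 2 and 3 give $\mathbb P(|\hat\psi-\psi_0|\le\eta\epsilon\delta^{2k})\le\gamma/2$. By Step 1, this probability is less than $\gamma$ conditionally on $\psi\in\Psi_\infty$. It is therefore at most $\gamma$ for some fixed $(\theta_0,\psi)$ with $\psi\in\Psi_\infty$. Substituting the values of $\eta,\epsilon,\rho,K$ and $\delta$ gives $\eta\epsilon\delta^{2k}\ge\big(cd/(k^9n)\big)^k$ for some $c=c(\gamma,\kappa)>0$. ∎

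### A.3 Proof of Theorem 2

Constants here depend only on $k$ and $\kappa$. Write $X_i=Z_i-\theta_0$.

**Lemma 2.** *Let $\xi=m^{-1}\sum_{i\le m}X_i$. Then $\mathbb E\|\xi\|^j\le C(d/m)^{j/2}$ for $j\le4k$. Let $T$ be a symmetric tensor of order $l$, with $2\le l\le2k$ and $\|T\|_{\rm op}\le1$. There is a number $\mu$, independent of $m$ and zero for odd $l$, such that for all $m\ge d$,*
$$
\mathbb E\big(T[\xi,\dots,\xi]-\mu m^{-l/2}\big)^2\le Cd/m^2 .
$$

*Proof.* By the Marcinkiewicz–Zygmund inequality, each coordinate of $\xi$ has $L^{4k}$ norm at most $C/\sqrt m$. Minkowski's inequality applied to $\|\xi\|^2$ gives the first claim. Taking $m=1$ gives $\mathbb E\|X_1\|^j\le Cd^{j/2}$.

For the mean, expand
$$
\mathbb E\,T[\xi,\dots,\xi]=m^{-l}\sum_{i_1,\dots,i_l}\mathbb E\,T[X_{i_1},\dots,X_{i_l}]
$$
and group the terms by the partition recording which indices coincide. Each expectation is $O(d^{l/2})$, and it is zero if the partition has a singleton. A partition into pairs occurs $m^{l/2}+O(m^{l/2-1})$ times. Any other partition without singletons has at most $(l-1)/2$ blocks. Let $\mu$ be the sum of the expectations over partitions into pairs. Then the mean equals $\mu m^{-l/2}+O\big((d/m)^{l/2}m^{-1/2}\big)$, and this error is $O(\sqrt d/m)$.

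For the variance, let $\xi'=\xi-X_1/m$. It is independent of $X_1$ and obeys the same moment bounds as $\xi$. The Efron–Stein inequality bounds the variance by $m\,\mathbb E(T[\xi,\dots,\xi]-T[\xi',\dots,\xi'])^2$. Expand the difference in powers of $X_1/m$. The linear term has second moment $O((d/m)^{l-1}m^{-2})$, because $\mathrm{Cov}(X_1)\preceq\kappa I_d$. The term of degree $i\ge2$ has second moment $O((d/m)^lm^{-i})$. The variance is thus $O((d/m)^{l-1}/m)=O(d/m^2)$. ∎

We now prove the theorem. In both parts $Md/n\to0$, so eventually $n_b\ge d$ for all $b$. Put
$$
\xi_b=\bar Z_b-\theta_0,\qquad\zeta_b=\bar Z_b^c-\theta_0,\qquad\Delta=(Md/n)^k+M\sqrt d/n .
$$

**The fits.** By Lemma 2, $\|\xi_b\|=O_p(\sqrt{Md/n})$. So $\|\bar Z_b\|\le3/4$ with probability tending to one. On that event, strong convexity of $\phi$ gives
$$
\mathcal L_b(\bar Z_b)-\mathcal L_b(\theta)=n_b\big[\phi(\bar Z_b)-\phi(\theta)-\nabla\phi(\theta)^\top(\bar Z_b-\theta)\big]\ge\frac{n_b}{2\kappa}\|\theta-\bar Z_b\|^2 .
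$$
As $\psi$ is 1-Lipschitz, $\|\hat\theta_b-\bar Z_b\|\le2\kappa/n_b=O(M/n)$. The fit is therefore interior for large $n$, and the first-order condition gives $g_b=\nabla\psi(\hat\theta_b)$ for $b\le q$.

**Expansion.** Let $H_l(x)=\nabla^l\psi(\theta_0)[x,\dots,x]/l!$. Taylor's theorem gives
$$
Y_b=\psi_0+\sum_{l=1}^{2k-1}H_l(\xi_b)+O_p(\Delta),\qquad
g_b^\top\xi_b=\sum_{l=1}^{2k-1}l\,H_l(\xi_b)+O_p(\Delta).
$$
The vector $\zeta_b$ is independent of $g_b$ and averages at least $n/2$ centered observations. Also $\|g_b-\nabla\psi(\theta_0)\|=O_p(\sqrt{Md/n})$. Chebyshev's inequality, conditionally on $g_b$, gives $g_b^\top\zeta_b=H_1(\zeta_b)+O_p(\Delta)$.

Let $\mu_l$ be the number that Lemma 2 assigns to $H_l$, and define $F(t)=\psi_0+\sum_{j=1}^{k-1}\mu_{2j}t^j$. Since $\sqrt d/n_b=O(\Delta)$, we obtain
$$
\begin{aligned}
Y_b&=F(t_b)+H_1(\xi_b)+O_p(\Delta),\\
S_b&=2t_bF'(t_b)+H_1(\xi_b-\zeta_b)+O_p(\Delta).
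\end{aligned}
$$

**Extrapolation.** Hermite interpolation is linear, so $\hat\psi=\sum_b\alpha_bY_b+\sum_{b\le q}\alpha_b'S_b$ for deterministic weights. The weights do not change when all nodes are multiplied by a common factor. We may thus compute them at $\tau_b=n/(Mn_b)$. For $b\ge2$, $\tau_b\to b$. In part (a), $\tau_1\to1$, and in part (b), $\tau_1\sim2/M\to0$.

The nodes have distinct limits, so the Hermite basis polynomials have bounded coefficients. The weight $\alpha_b$ is the value at zero of the basis polynomial for the value at $\tau_b$. Likewise, $2\tau_b\alpha_b'$ is the value at zero of the basis polynomial for the slope at $\tau_b$. In part (a), all weights are therefore bounded. In part (b), each basis polynomial $Q$ satisfies $Q(0)=Q(\tau_1)-\tau_1Q'(\tau_1)+O(\tau_1^2)$. Both $Q(\tau_1)$ and $Q'(\tau_1)$ are prescribed, because $q\ge1$. Hence
$$
\alpha_1=1+O(M^{-2}),\qquad\alpha_1'=-\tfrac12+O(M^{-1}),\qquad\alpha_b,\alpha_b'=O(M^{-2})\quad(b\ge2).\tag{5}
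$$

Interpolation reproduces $F$, and $F(0)=\psi_0$. In both parts, then,
$$
\hat\psi-\psi_0=\sum_b\alpha_bH_1(\xi_b)+\sum_{b\le q}\alpha_b'H_1(\xi_b-\zeta_b)+O_p(\Delta).\tag{6}
$$
Here $H_1(\xi_b)=O_p(n_b^{-1/2})$ and $H_1(\zeta_b)=O_p(n^{-1/2})$. Taking $M=2$ proves (a).

**Normality.** In part (b), $Md=o(n^{1-1/(2k)})$ and $M^2d=o(n)$, so $\Delta=o(n^{-1/2})$. By (5) and (6),
$$
\hat\psi-\psi_0=\tfrac12\nabla\psi(\theta_0)^\top(\xi_1+\zeta_1)+o_p(n^{-1/2})=\frac1n\sum_{i=1}^n\nabla\psi(\theta_0)^\top X_i+o_p(n^{-1/2}).
$$
The summands have variance $V_0\in[1/(16\kappa),\kappa]$ and bounded fourth moments. Lyapunov's theorem gives $\sqrt{n/V_0}\,(\hat\psi-\psi_0)\rightsquigarrow\mathcal N(0,1)$.

Finally, condition on the first $n_1$ observations. Then $n\hat V$ is the empirical variance of the iid variables $g_1^\top X_i$, $i>n_1$. With probability tending to one, $\|g_1\|\le1$, so their fourth moments are bounded. Therefore
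$$
n\hat V=g_1^\top I(\theta_0)^{-1}g_1+O_p(n^{-1/2})=V_0+o_p(1).
$$
Slutsky's theorem completes the proof. ∎

### A.4 Proof of Theorem 3

Part (a) follows from Theorem 2(b), which holds along every sequence of problems.

For part (b), fix $\gamma\in(0,1)$. Apply Theorem 1 to the midpoint of $\mathcal C_n$, taken to be zero if $\mathcal C_n$ is empty or unbounded. Since $\sqrt n\,(d/n)^k\to\infty$, eventually $L/\sqrt n\le\big(cd/(k^9n)\big)^k$. If $\mathcal C_n$ contains $\psi_0$ and has length at most $L/\sqrt n$, its midpoint is within that distance of $\psi_0$. By Theorem 1, this has probability at most $\gamma$ for some $\theta_0$ and $\psi\in\Psi_\infty$. As $\gamma$ was arbitrary, the infimum tends to zero. ∎
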